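\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{Asynchronous convergence of the parallel method\\ for variational integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parallel method of Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro solves discrete variational boundary value problems by updating all the nodes of a trajectory at once and then synchronizing. We ask when it still converges if the nodes work with arbitrarily outdated values of their neighbors. For Lagrangians of order two or higher and small time steps, the answer is never. For first-order Lagrangians it is decided by the sign of a number $\Lambda$ that depends on the curvature along the extremal and not on the discretization. This number is positive exactly when the extremal has a strictly convex tube. In dimension at least two this is stronger than the absence of conjugate points, and we determine when $\Lambda$ equals the first eigenvalue of the second variation. All the instabilities occur with delays bounded independently of the time step. As applications, Zermelo's problem in the plane needs no synchronization, while fuel-optimal navigation in a linear shear current needs it on long trips.
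\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we study whether the processors in the parallel method of Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro \cite{FMS} have to wait for one another. Given a discretization $L_d$ of a Lagrangian $L$ of order $\gamma$, and points $x_0,\dots,x_N\in T^{(\gamma-1)}Q$, one iteration of that method replaces each interior point $x_k$ by the solution $\bar x_k$ of
\begin{equation}\label{eq:jacobi}
D_2L_d(x_{k-1},\bar x_k)+D_1L_d(\bar x_k,x_{k+1})=0\qquad\hbox{\bf (Jacobi method)}.
\end{equation}
The method converges locally if the Hessian of the discrete action is positive-definite \cite[Propositions 6 and 8]{FMS}. This result requires a barrier after each iteration: no new value is used until all of them are available.

The method was designed for graphics cards, where removing such barriers is a known way to gain speed \cite{Anzt}. The nodes then use outdated values, and one obtains an \emph{asynchronous iteration} \cite{CM,BT,FS}. For linear iterations with scalar components, Chazan and Miranker \cite{CM} proved that convergence for all delays is equivalent to $\rho(|J|)<1$, where $J$ is the iteration matrix. For blocks, the standard sufficient condition is contraction in a block maximum norm \cite{ElTarazi,FJ}. Convergence rates for positive-definite systems are also known under randomization and restrictions on the delays or the step length \cite{ADG,CarsonMa}. These results do not say which Lagrangians tolerate delays, and we know of no work on that question.

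We answer it with two main results. The first one, Theorem~\ref{thm:higher}, shows that for $\gamma\geq2$ the asynchronous method is unstable for every small time step $h$. This holds however short the time interval and however convex the Lagrangian, and delays of a fixed number of steps suffice.

The second one, Theorem~\ref{thm:first}, concerns $\gamma=1$. In a parallel frame the Jacobi equation along an extremal reads $\eta''+R(t)\eta=0$, $t\in[0,T]$, with $R(t)$ symmetric. Let $\Lambda$ be the supremum of the numbers $\lambda$ for which some smooth family of norms $f(t,\cdot)$ satisfies
\[
f_{tt}+\langle\nabla_pf,R(t)p\rangle+\lambda f\leq0 .
\]
The condition $\Lambda>0$ means that there is a tube around the extremal which is strictly convex with respect to Jacobi fields. We prove that, for small $h$, the method converges locally for all delays if $\Lambda>0$. If $\Lambda<0$ it is unstable, again with delays bounded independently of $h$.

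The synchronous method only needs the first eigenvalue $\lambda_1$ of the second variation to be positive. In Theorem~\ref{thm:cone} we show that $\Lambda\leq\lambda_1$ and characterize equality by the existence of an invariant cone. For two degrees of freedom, equality holds if and only if the direction of largest curvature stays within a right angle. Otherwise the asynchronous method breaks down strictly before the first conjugate point. It can even break down when there are no conjugate points at all. Section~\ref{sec:examples} shows that the two navigation problems of \cite{FMS} behave differently in this respect.

Several of our tools have a history. The discrete part uses sums over walks, as in \cite{MJW}, through a version of the $1$-radius of a family of matrices \cite{Jia} and its invariant convex bodies \cite{Protasov}. The definition of $\Lambda$ imitates that of the principal eigenvalue in \cite{BNV}, and $-\Lambda$ is a moment Lyapunov exponent in the sense of \cite{Arnold}. Convex invariant sets for elliptic systems go back to Weinberger \cite{Weinberger}. The closest geometric result is the key lemma of Lytchak and Petrunin \cite{LP}, where our cone condition appears as a necessary condition for a geodesic to run in the boundary of a convex set.

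\section{Variational discrete equations}

Since our results are local, $Q$ will be an open subset of $\R^n$. All Lagrangians are smooth and may depend on time. Put $h=T/N$, $t_k=kh$ and $x_k=(q_k,\dot q_k,\dots,q_k^{(\gamma-1)})\in T^{(\gamma-1)}Q$. For fixed $x_0$ and $x_N$, the critical points of $\sum_kL_d(x_k,x_{k+1})$ are the solutions of
\begin{equation}\label{eq:DEL}
D_2L_d(x_{k-1},x_k)+D_1L_d(x_k,x_{k+1})=0,\quad 0<k<N\qquad\hbox{\bf (DEL equations)},
\end{equation}
see \cite{MW,FMS}. At a solution $x^*$, the Hessian $\mathrm H$ of the discrete action is block tridiagonal, with diagonal and superdiagonal blocks
\[
\mathcal D_k=D_{22}L_d(x^*_{k-1},x^*_k)+D_{11}L_d(x^*_k,x^*_{k+1}),\qquad \mathcal C_k=D_{12}L_d(x^*_k,x^*_{k+1}).
\]
We only consider \textbf{nondegenerate} solutions, meaning that $\mathrm H$ and all the $\mathcal D_k$ are regular. For $0<k<N$ define
\[
J_{k,k-1}=-\mathcal D_k^{-1}\mathcal C_{k-1}^\top,\qquad J_{k,k+1}=-\mathcal D_k^{-1}\mathcal C_k .
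\]
The blocks joining two interior nodes form the matrix $J=I-\operatorname{diag}(\mathcal D_k)^{-1}\mathrm H$. If $\mathrm H$ is positive-definite, then the spectral radius $\rho(J)$ is less than one \cite[proof of Proposition 8]{FMS}.

\section{Asynchronous approach to the discrete equations}

Write $\bar x_k=\Phi_k(x_{k-1},x_k,x_{k+1})$ either for the solution of \eqref{eq:jacobi} near $x_k^*$, or for the result of one Newton step for \eqref{eq:jacobi} starting at $x_k$ (the Jacobi--Newton method of \cite{FMS}). In both cases the derivative of $\Phi_k$ at $x^*$ is $(J_{k,k-1},0,J_{k,k+1})$, and everything below applies to both.

A \textbf{schedule} consists of sets $I_j\subset\{1,\dots,N-1\}$ and integer delays $0\leq d_k^\pm(j)\leq j$, for $j=0,1,\dots$, such that each interior node lies in infinitely many $I_j$ and $j-d_k^\pm(j)\to\infty$. From an initial guess $x^0$ it generates
\begin{equation*}
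x_k^{j+1}=\begin{cases}\Phi_k\big(x_{k-1}^{j-d_k^-(j)},x_k^j,x_{k+1}^{j-d_k^+(j)}\big)&k\in I_j,\\ x_k^j&k\notin I_j\end{cases}\qquad\hbox{\bf (asynchronous method)}.
\end{equation*}
This is the usual totally asynchronous model \cite{BT,FS}. Each point of $T^{(\gamma-1)}Q$ is transmitted as a whole, but values need not be read in the order in which they were produced. A schedule is \textbf{$d$-bounded} if its delays are at most $d$ and each node is updated at least once in any $d$ consecutive steps.

\begin{definition}
The solution $x^*$ is \textbf{asynchronously stable} if every neighborhood $V$ of $x^*$ contains a neighborhood $V'$ such that, for every schedule and every $x^0\in V'$, the iterates stay in $V$ and converge to $x^*$. It is \textbf{$d$-unstable} if, for some $d$-bounded schedule and some neighborhood $V$, there are initial guesses arbitrarily close to $x^*$ whose iterates leave $V$.
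\end{definition}

\section{Convergence}

We first prepare some tools at fixed $h$. Afterwards we let $h\to0$, separately for $\gamma\geq2$ and for $\gamma=1$.

\subsection{The purely discrete case}

A \emph{walk} of length $m$ is a sequence $w=(k_0,\dots,k_m)$ of interior nodes with $|k_{i+1}-k_i|=1$. Put $J_w=J_{k_0k_1}\cdots J_{k_{m-1}k_m}$, and let $s_m$ be the sum of $\|J_w\|$ over all walks of length $m$. Since $s_{m+m'}\leq s_ms_{m'}$, we can define
\[
\varrho=\varrho(J)=\lim_{m\to\infty}s_m^{1/m}=\inf_{m\geq1}s_m^{1/m}.
\]
This makes sense for any block tridiagonal matrix with zero diagonal blocks, and it is invariant under a change of basis at each node.

By \emph{homogeneous} we mean continuous and positively homogeneous of degree one in $p$. On tuples $f=(f_1,\dots,f_{N-1})$ of homogeneous functions consider the order-preserving linear operator
\[
(\T f)_k(p)=f_{k-1}(J_{k,k-1}^\top p)+f_{k+1}(J_{k,k+1}^\top p),\qquad f_0=f_N=0 .
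\]
If the $f_k$ are seminorms, they are the support functions of compact convex symmetric sets $K_k$, and $\T f\leq rf$ means
\begin{equation}\label{eq:inclusion}
J_{k,k-1}K_{k-1}+J_{k,k+1}K_{k+1}\subset rK_k\quad(0<k<N),\qquad K_0=K_N=\{0\}.
\end{equation}

\begin{lemma}\label{lem:T}
Let $r>0$.
\begin{enumerate}
\item If $\T f\leq rf$ and $f_k(p)>0$ for all $k$ and $p\neq0$, then $\varrho\leq r$. If $\T f\geq rf$ and $f$ takes a positive value, then $\varrho\geq r$.
\item If $r>\varrho$, there is a tuple of norms $\varphi$ with $\T\varphi\leq r\varphi$.
\item If $\varrho>0$, there is a nonzero tuple of seminorms $\varphi$ with $\T\varphi=\varrho\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_k(p)=|p|$. Then $(\T^me)_k(p)$ is the sum of $|J_w^\top p|$ over the walks of length $m$ starting at $k$. Summed over $k$ and over $p$ in an orthonormal basis, it lies between $s_m$ and a fixed multiple of $s_m$. Item 1 follows by iterating the inequality and comparing $f$ with multiples of $e$.

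For $r>\varrho$, the series $\varphi^r=\sum_{m\geq0}r^{-m}\T^me$ defines a tuple of norms with $\T\varphi^r=r(\varphi^r-e)$, which gives item 2. Since $s_m\geq\varrho^m$, the number $c_r=\max_{k,|p|=1}\varphi_k^r(p)$ tends to infinity as $r\downarrow\varrho$. The norms $\varphi_k^r/c_r$ are $1$-Lipschitz, and any limit point gives item 3.
\end{proof}

Regard $J_w$ as a matrix of the size of $J$ whose only nonzero block is in position $(k_0,k_m)$. For a set $\Omega$ of walks of a common positive length, put $J_\Omega=\sum_{w\in\Omega}J_w$. Observe that $J_\Omega J_{\Omega'}=J_{\Omega\Omega'}$, where $\Omega\Omega'$ is the set of all possible concatenations.

\begin{lemma}\label{lem:omega}
If $\varrho>1$, then $\rho(J_\Omega)>1$ for some $\Omega$.
\end{lemma}

\begin{proof}
With $\varphi$ as in Lemma~\ref{lem:T}.3, the nonzero seminorm $[p]=\sum_k\varphi_k(p_k)$ satisfies $\sum_w[J_w^\top p]=\varrho^m[p]$, the sum being over walks of length $m$. There is $c>0$ such that every finite family of vectors $z_i$ has a subfamily whose sum $z$ satisfies $[z]\geq c\sum_i[z_i]$. Indeed, modulo its kernel $[\,\cdot\,]$ is equivalent to an $\ell^1$ norm, and it suffices to select the vectors by the sign of a suitable coordinate.

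Fix $m$ with $c\varrho^m\geq2$. For every $p$ there is then a set $\Omega$ of walks of length $m$ with $[J_\Omega^\top p]\geq2[p]$. Hence the finite family of these $J_\Omega$ has joint spectral radius at least $2$. By the Berger--Wang theorem \cite{BW}, the joint spectral radius of a finite family is the supremum of $\rho(P)^{1/s}$ over all $s$ and all products $P$ of $s$ of its members. So some product has spectral radius greater than one.
\end{proof}

The next lemma is the source of all our instabilities. The idea is that delays allow each node to take part in several computations at once. Choose nodes $0=a_0<a_1<\dots<a_M\leq N$ and $z\in\mathbb C$. Suppose that for each $0<i<M$ the equations
\begin{equation}\label{eq:arc}
zy_k=J_{k,k-1}y_{k-1}+J_{k,k+1}y_{k+1},\qquad a_{i-1}<k<a_{i+1},
\end{equation}
have a unique solution for all boundary values, and write
\[
y_{a_i}=Y_{i,i-1}\,y_{a_{i-1}}+Y_{i,i+1}\,y_{a_{i+1}} .
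\]
These blocks define a matrix $Y_\Omega$ for each set $\Omega$ of walks in $\{1,\dots,M-1\}$.

\begin{lemma}\label{lem:copies}
Suppose that $|z|>1$ and that $1$ is an eigenvalue of $Y_\Omega$ for a set $\Omega$ of walks of length $m$. Then $x^*$ is $d$-unstable with $d=2^{m+1}M$.
\end{lemma}

\begin{proof}
\emph{A network of copies.} Take a reference copy of the whole chain, whose nodes read one another. For each walk $w$ in $\{1,\dots,M-1\}$ of length less than $m$, ending at $i$, take a copy of the arc $a_{i-1}<k<a_{i+1}$. Its nodes also read one another, and for $l=i\pm1$ its boundary value at $a_l$ is read
\begin{itemize}
\item from the arc of the extended walk $wl$, if this is a walk in $\{1,\dots,M-1\}$ of length less than $m$;
\item from the arc of the walk $(l)$ of length zero, if $wl\in\Omega$;
\item from the reference copy in all other cases.
\end{itemize}
Let $\hat J$ be the matrix of one synchronous linearized iteration on this network, and let $Y_\Omega v=v\neq0$. Put zero on the reference copy. Solve \eqref{eq:arc} on the arcs in order of decreasing length of $w$, using $v_l$ wherever the arc of $(l)$ is to be read. The value obtained at $a_l$ on the arc of $(l)$ is $(Y_\Omega v)_l=v_l$. We have therefore built an eigenvector of $\hat J$ with eigenvalue $z$.

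Each node has at most $B=2^mM$ copies. Adding copies that nobody reads preserves the eigenvalue, so we may assume that each node has exactly $B$.

\emph{The schedule.} For $j\geq1$ and $1\leq b\leq B$, let $x_k^{jB+b}$ be computed from the values $x_{k\pm1}^{(j-1)B+b_\pm}$, where $b_\pm$ are the copies read by the $b$-th copy of $k$. The delays are less than $2B$. Each group of $B$ consecutive iterates is the image of the previous group under a fixed smooth map $\hat\Phi$, whose derivative at $(x^*,\dots,x^*)$ is $\hat J$.

To produce the first group, choose $0\leq i\leq B$, do nothing for $i$ steps, and in the other $B-i$ steps update every node with the initial values of its neighbors. The derivative of $x^0\mapsto(x^1,\dots,x^B)$ is $\Psi_i\xi=(\xi,\dots,\xi,J\xi,\dots,J\xi)$, with $i$ copies of $\xi$. The only nonzero entry of $(\Psi_i-\Psi_{i-1})\xi$ is $(I-J)\xi$, in position $i$, and $I-J$ is regular. Thus the images of the $\Psi_i$ span the whole space.

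\emph{Instability.} Split vectors as $y=y_u+y_c$, according to the eigenvalues of $\hat J$ of modulus $>1$ and $\leq1$. Choose $i$ and $\xi$ with $(\Psi_i\xi)_u\neq0$. There are norms and numbers $\alpha>\alpha'>1$ with $\|\hat Jy_u\|\geq\alpha\|y_u\|$ and $\|\hat Jy_c\|\leq\alpha'\|y_c\|$. After rescaling one of the norms, $\Psi_i\xi$ lies in the cone $\|y_c\|<\|y_u\|$. In a small neighborhood of its fixed point, $\hat\Phi$ preserves this cone and multiplies $\|y_u\|$ by at least $\alpha'$. So the iterates of $x^*+\epsilon\xi$ leave that neighborhood for every small $\epsilon>0$.
\end{proof}

We obtain a block analogue of the Chazan--Miranker criterion. Its first half is the classical maximum norm argument \cite{ElTarazi}.

\begin{proposition}\label{prop:discrete}
If $\varrho<1$, then $x^*$ is asynchronously stable. If $\varrho>1$, it is $d$-unstable for some $d$. More precisely, if $\rho(J_\Omega)>1$ for a set $\Omega$ of walks of length $m$ in $\{1,\dots,M-1\}$, one can take $d=2^{m+1}M$.
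\end{proposition}

\begin{proof}
Let $\varrho<r<\theta<1$. Lemma~\ref{lem:T}.2 gives convex bodies satisfying \eqref{eq:inclusion}. Use $K_k$ as the unit ball at node $k$, and the maximum norm on products. The derivative of $\Phi_k$ at $x^*$ has norm at most $r$, so in a small ball $\Phi_k$ multiplies the largest error of its arguments by at most $\theta$. Hence no schedule leaves a small ball around $x^*$. Suppose all errors are at most $\delta$ from some step on. Once the older values are no longer read and every node has been updated again, they are at most $\theta\delta$. This proves convergence.

For the remaining claims use Lemma~\ref{lem:omega}, and Lemma~\ref{lem:copies} with $a_i=i$. In that case $Y_\Omega=z^{-m}J_\Omega$, and we take $z^m$ to be an eigenvalue of $J_\Omega$ of modulus greater than one.
\end{proof}

\begin{remark}\label{rem:damping}
Damping, as suggested in \cite[Section 5.3]{FMS}, does not change this alternative. For the update $(1-\omega)x_k+\omega\Phi_k$, with $0<\omega<1$, the stability proof holds with $1-\omega+\omega r$ in place of $r$. In Lemma~\ref{lem:copies}, repeat each update many times with the same values of the neighbors. The resulting derivatives tend to $\hat J$ and $\Psi_i$, so the cone argument still applies. We do not estimate the delay needed in this case.
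\end{remark}

\subsection{Higher-order systems}

We use two matrices from the appendix of \cite{FMS}, with indices $0\leq\alpha,\beta\leq\gamma-1$. The first is the upper triangular matrix $\mathbf A(s)$ with entries $s^{\beta-\alpha}/(\beta-\alpha)!$. The second can be written as
\[
\mathbf C(1)=\int_0^1\mathbf A(s)\,\mathbf e\mathbf e^\top\mathbf A(s)^\top ds,\qquad\mathbf e=(0,\dots,0,1)^\top .
\]
For a positive-definite $\gamma\times\gamma$ matrix $\mathbf G$, consider the quadratic form
\[
E_{\mathbf G}(x,y)=(y-\mathbf A(1)x)^\top\mathbf G^{-1}(y-\mathbf A(1)x),\qquad x,y\in\R^\gamma .
\]
These are exactly the nonnegative forms whose kernel consists of the pairs of $(\gamma-1)$-jets, at $0$ and $1$, of the polynomials of degree less than $\gamma$. By Taylor's formula, $E_{\mathbf C(1)}(x,y)$ is the minimum of $\int_0^1|u^{(\gamma)}|^2$ among functions with jets $x$ and $y$. It is attained at the Hermite interpolant of degree at most $2\gamma-1$.

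\begin{definition}
A family of discrete Lagrangians and solutions $x^*$, indexed by $h$, has a \textbf{definite leading part} if the following holds for some positive-definite matrices $\mathbf G$ and $\mathcal W_0$, of orders $\gamma$ and $n$. For each fixed $k$, the Hessian of $h^{2\gamma-1}L_d$ at $(x_k^*,x_{k+1}^*)$, in the variables $(q,h\dot q,\dots,h^{\gamma-1}q^{(\gamma-1)})$, converges to $E_{\mathbf G}\otimes\mathcal W_0$ as $h\to0$.
\end{definition}

\begin{example}
This is the form of the expansions in \cite{FMS}, where $\mathcal W_0$ is the Hessian of $L$ with respect to $q^{(\gamma)}$ at the initial point of the extremal. For the exact discrete Lagrangian, $\mathbf G=\mathbf C(1)$ \cite[proof of Proposition 12]{FMS}. For the trapezoidal family $L_d^\alpha$, $\alpha\neq0$, of \cite[Example 2]{FMS}, which is used there for the spacecraft problem, $E_{\mathbf G}=9\alpha^2(2u_0-u_1)^2+u_1^2$ with $u=y-\mathbf A(1)x$.
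\end{example}

Let $J(\mathbf G,M)$ be the Jacobi matrix of the action $\sum_{k=0}^{M-1}E_{\mathbf G}(x_k,x_{k+1})$. Its blocks $\mathbf J_\pm=J_{k,k\pm1}$ are regular and independent of $k$. They depend continuously on $\mathbf G$, and do not change if $\mathbf G$ is multiplied by a scalar.

\begin{proposition}\label{prop:model}
If $\gamma\geq2$, then for every $\mathbf G$ there is $M$ with $\varrho(J(\mathbf G,M))>1$.
\end{proposition}

\begin{proof}
Call a family of compact convex symmetric sets $K_0,\dots,K_M$, not all equal to $\{0\}$, \emph{invariant} if it satisfies \eqref{eq:inclusion} for $J(\mathbf G,M)$ with $r=1$. Since $\mathbf J_\pm$ are regular, none of its interior sets is $\{0\}$. Such a family obeys a maximum principle: a solution of the DEL equations between two nodes $a<b$, with $x_a\in K_a$ and $x_b\in K_b$, satisfies $x_k\in K_k$ for $a<k<b$. Indeed, the Hessian is positive-definite, so the synchronous iteration started at zero converges to this solution, and it never leaves the family.

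Suppose that the proposition fails for $\mathbf G$. For $M\geq3$ we have $0<\varrho\leq1$, so Lemma~\ref{lem:T}.3 gives invariant families of all these lengths.

\emph{Reduction to $\mathbf C(1)$.} Fix $M$, take an invariant family of length $mM$, and let $\mathbf Z=\operatorname{diag}(1,m,\dots,m^{\gamma-1})$. Minimizing $\sum_{i=0}^{m-1}E_{\mathbf G}(x_i,x_{i+1})$ over the interior points gives the quadratic form in $x_m-\mathbf A(m)x_0$ whose inverse matrix is $\sum_{i<m}\mathbf A(i)\mathbf G\mathbf A(i)^\top$. As $\mathbf Z\mathbf A(i)\mathbf Z^{-1}=\mathbf A(i/m)$, this minimum equals $E_{\mathbf G_m}(\mathbf Zx_0,\mathbf Zx_m)$, where
\[
\mathbf G_m=\sum_{i=0}^{m-1}\mathbf A(i/m)\,\mathbf Z\mathbf G\mathbf Z\,\mathbf A(i/m)^\top,\qquad m^{1-2\gamma}\mathbf G_m\longrightarrow(\mathbf e^\top\mathbf G\mathbf e)\,\mathbf C(1).
\]
By the maximum principle, the sets $\mathbf ZK_{mk}$, $0\leq k\leq M$, form an invariant family for $\mathbf G_m$. Normalize their largest diameter to be one and take a Hausdorff limit along a subsequence $m\to\infty$. We obtain an invariant family for $\mathbf C(1)$, of arbitrary length $M$.

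\emph{The case $\mathbf C(1)$.} Rescale time so that the elements of $K_k$ are jets at the point $k/M$ of $[0,1]$. Solutions of the DEL equations are then jets of polynomials of degree at most $2\gamma-1$. Normalize the family so that the largest absolute value of an entry of any of its jets is $1$. Let this be attained by a jet at the point $a$. By reflection we may assume $a\leq1/2$.

Let $u$ be the Hermite interpolant of this jet at $a$ and of the zero jet at $1$. Its jets at the grid points of $[a,1]$ belong to the family, and $\|u\|_{C^{\gamma-1}[0,1]}\geq1$. All norms on polynomials of degree at most $2\gamma-1$ are equivalent. Hence there is $c_\gamma>0$ such that, for $M$ large, $|u(b)|\geq c_\gamma$ at some grid point $b\in[1/2,3/4]$.

Now let $v$ interpolate the jet of $u$ at $b$ and the zero jet at $b+2/M$. In the variable $s=M(t-b)-1\in[-1,1]$, its data at $s=-1$ are $(u(b),0,\dots,0)+\mathcal O(1/M)$. Therefore, in $C^1[-1,1]$,
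\[
v=u(b)\chi(s)+\mathcal O(1/M),\qquad\chi(s)=\frac{\int_s^1(1-r^2)^{\gamma-1}dr}{\int_{-1}^1(1-r^2)^{\gamma-1}dr}.
\]
It follows that $|\dot v(b+1/M)|\geq c_\gamma|\chi'(0)|M-\mathcal O(1)$. But $\gamma\geq2$, so $\dot v(b+1/M)$ is an entry of a jet in the family. This is a contradiction for large $M$.
\end{proof}

\begin{theorem}\label{thm:higher}
Let $\gamma\geq2$, and consider a family of nondegenerate solutions of \eqref{eq:DEL} with a definite leading part. There is an integer $d$, depending only on $\gamma$ and $\mathbf G$, such that these solutions are $d$-unstable for all sufficiently small $h$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:model} and Lemma~\ref{lem:omega} give $M$ and a set $\Omega$ of walks of some length $m$ with $\rho(J(\mathbf G,M)_\Omega)>1$. In the scaled variables, $J_{k,k\pm1}\to\mathbf J_\pm\otimes I_n$ for $0<k<M$. Thus $\rho(J_\Omega)>1$ for small $h$, and Proposition~\ref{prop:discrete} applies with $d=2^{m+1}M$.
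\end{proof}

\subsection{First-order systems}\label{sec:first}

Let $q(t)$, $t\in[0,T]$, be an extremal of $L(t,q,v)$. Along it put
\[
\mathcal W=\Big(\frac{\partial^2L}{\partial v^i\partial v^j}\Big),\qquad\mathcal M=\Big(\frac{\partial^2L}{\partial v^i\partial q^j}\Big),\qquad\mathcal V=\Big(\frac{\partial^2L}{\partial q^i\partial q^j}\Big),
\]
and assume that $\mathcal W$ is positive-definite. The Jacobi operator is
\[
\mathcal J\xi=(\mathcal W\xi'+\mathcal M\xi)'-\mathcal M^\top\xi'-\mathcal V\xi .
\]
A \emph{parallel frame} is a solution of $2\mathcal WS'=-(\mathcal W'+\mathcal M-\mathcal M^\top)S$ with $S^\top\mathcal WS=I$ at $t=0$. Differentiation shows that $S^\top\mathcal WS=I$ for all $t$, and that
\[
S^\top\mathcal J(S\eta)=\eta''+R(t)\eta
\]
for a smooth matrix $R(t)$, the \emph{curvature}. It is symmetric because $\mathcal J$ is formally self-adjoint. For geodesics it is the usual curvature operator. Let $\lambda_1$ be the lowest Dirichlet eigenvalue of $-\eta''-R\eta$. Thus $\lambda_1>0$ means that $(0,T]$ contains no point conjugate to $0$.

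We consider discretizations of the form
\begin{equation}\label{eq:Ld}
L_d(q_k,q_{k+1})=h\tilde L(h,t_k,q_k,v_k),\qquad v_k=\frac{q_{k+1}-q_k}{h},
\end{equation}
with $\tilde L$ smooth and $\tilde L(0,\cdot)=L$. This includes the midpoint and trapezoidal rules. We say that discrete solutions \emph{approximate} the extremal if $|q_k^*-q(t_k)|+|v_k^*-\dot q(t_k)|\to0$ uniformly in $k$.

\begin{lemma}\label{lem:consistency}
For such solutions, in the bases $S(t_k)$ and uniformly in $k$,
\begin{equation}\label{eq:consistency}
J_{k,k+1}+J_{k,k-1}=I+\tfrac12h^2R(t_k)+o(h^2),\qquad J_{k,k+1}-J_{k,k-1}=o(h).
\end{equation}
If $\lambda_1>0$, then $\mathrm H$ is positive-definite for small $h$.
\end{lemma}

\begin{proof}
Let $\Delta^+$ and $\Delta^-$ be the forward and backward difference quotients. The DEL equations read $\Delta^-\tilde L_v=\tilde L_q$. By the mean value theorem and the regularity of $\mathcal W$, they imply that $\Delta^-v_k^*-\ddot q(t_k)\to0$ uniformly. Hence the second derivatives $\mathcal W_k,\mathcal M_k,\mathcal V_k$ of $\tilde L$ along the discrete solution converge to $\mathcal W,\mathcal M,\mathcal V$, and their difference quotients converge to the corresponding derivatives. Linearizing the DEL equations gives
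\[
-h^{-1}\big(\mathcal C_{k-1}^\top\xi_{k-1}+\mathcal D_k\xi_k+\mathcal C_k\xi_{k+1}\big)=\Delta^-(\mathcal W_k\Delta^+\xi_k+\mathcal M_k\xi_k)-\mathcal M_k^\top\Delta^+\xi_k-\mathcal V_k\xi_k .
\]
For $\xi_k=\xi(t_k)$, with $\xi$ in a bounded subset of $C^3$, this is $\mathcal J\xi(t_k)+o(1)$. Also $h\mathcal D_k=2\mathcal W(t_k)+o(1)$. In the parallel frame we therefore have
\[
J_{k,k-1}\eta(t_{k-1})+J_{k,k+1}\eta(t_{k+1})=\eta(t_k)+\tfrac12h^2(\eta''+R\eta)(t_k)+o(h^2).
\]
Taking $\eta$ constant, and then $\eta$ proportional to $t-t_k$, gives \eqref{eq:consistency}.

Finally, the quadratic form of $\mathrm H$ differs by $o(1)\|\xi\|_{H^1}^2$ from the second variation evaluated at the piecewise linear interpolant $\xi$. The second variation is coercive on $H_0^1$ when $\lambda_1>0$.
\end{proof}

In particular, $\lambda_1>0$ is enough for the synchronous method. To describe the asynchronous one, let $\F$ be the set of functions $f(t,p)$ on $[0,T]\times\R^n$ that are homogeneous in $p$ and of class $C^2$ where $p\neq0$, and put
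\[
\G f=f_{tt}+\langle\nabla_pf,R(t)p\rangle .
\]
If \eqref{eq:consistency} holds, then $2J_{k,k\pm1}=I+o(h)$. By homogeneity and Taylor's formula, every $f\in\F$ then satisfies
\begin{equation}\label{eq:taylor}
\sum_\pm f(t_{k\pm1},J_{k,k\pm1}^\top p)=f(t_k,p)+\tfrac12h^2\,\G f(t_k,p)+o(h^2)|p| .
\end{equation}

\begin{definition}
A \textbf{tube} is a function $f\in\F$ such that $f(t,\cdot)$ is a norm for each $t\in[0,T]$. It is \textbf{strictly convex} if $\G f<0$ for $p\neq0$. We set
\[
\Lambda=\sup\{\lambda\in\R:\ (\G+\lambda)f\leq0\text{ for some tube }f\}.
\]
\end{definition}

By compactness, $\Lambda>0$ if and only if a strictly convex tube exists.

\begin{remark}\label{rem:exact}
The solutions of $\eta''+R\eta=0$ satisfy $\eta(t)=Y_-\eta(t-h)+Y_+\eta(t+h)$ with $Y_\pm=\frac12I+\frac14h^2R(t)+\mathcal O(h^3)$. These matrices satisfy \eqref{eq:consistency}. Let $K(t)$ be the convex body with support function $f(t,\cdot)$. By \eqref{eq:taylor}, strict convexity says that, for some $c>0$ and all small $h$, each Jacobi field with $\eta(t\pm h)\in K(t\pm h)$ has $\eta(t)\in(1-ch^2)K(t)$. This explains the name.
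\end{remark}

We will also need a probabilistic description. Let $X_\tau$ be the Brownian motion with generator $\partial_t^2$ started at $t$, and let $\tau_*$ be its exit time from $(0,T)$. Let $U_\tau$ solve $dU_\tau/d\tau=R(X_\tau)U_\tau$ with $U_0=I$. The order-preserving semigroup associated with $\G$ is
\[
(P_\tau f)(t,p)=\mathbb E_t\big[f(X_\tau,U_\tau p);\ \tau<\tau_*\big].
\]
We call $R$ \emph{irreducible} if the matrices $R(t)$ have no common invariant subspace other than $0$ and $\R^n$. By symmetry, $\R^n$ is always an orthogonal sum of invariant subspaces $V_i$ on which $R$ is irreducible. Lemma~\ref{lem:ground} in the Appendix provides an eigenvalue $\mu_i$ and a ground state on each $V_i$. We write $\varphi_i(t,p)$ for this ground state composed with the orthogonal projection onto $V_i$.

\begin{proposition}\label{prop:limit}
For any family of blocks satisfying \eqref{eq:consistency},
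\[
\varrho=1-\tfrac12\Lambda h^2+o(h^2).
\]
Moreover:
\begin{enumerate}
\item $\displaystyle\Lambda=\min_i\mu_i=-\lim_{\tau\to\infty}\tau^{-1}\log\mathbb E_t\big[\|U_\tau\|;\ \tau<\tau_*\big]$ for every $t\in(0,T)$.
\item Suppose that $f\in\F$ is nonpositive at $t=0$ and $t=T$, takes a positive value, and satisfies $(\G+\lambda)f>0$ for $p\neq0$. Then $\Lambda\leq\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Lambda_h=2(1-\varrho)/h^2$ and $\mu=\min_i\mu_i$. We apply Lemma~\ref{lem:T}.1 to $f_k=f(t_k,\cdot)$. Note that $\T f$ is the left side of \eqref{eq:taylor} without the terms at $t=0$ and $t=T$. If $f$ is a tube with $(\G+\lambda)f\leq0$, these terms are nonnegative, and we get $\liminf\Lambda_h\geq\lambda$. Hence $\liminf\Lambda_h\geq\Lambda$. If $f$ is as in item 2, they are nonpositive, and we get $\limsup\Lambda_h\leq\lambda$.

We now construct such functions. For $\lambda$ different from all the $\mu_i$ and for $\beta>0$, let
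\[
F(t,p)=\sum_i\operatorname{sgn}(\mu_i-\lambda)\,\varphi_i(t,p)+\beta\,t(T-t)|p| .
\]
By Lemma~\ref{lem:ground}, $\sum_i\varphi_i\geq c\,t(T-t)|p|$ for some $c>0$. So for small $\beta$, in the sense of distributions,
\[
(\G+\lambda)F\leq-\sum_i|\mu_i-\lambda|\varphi_i+\beta\big(-2+Ct(T-t)\big)|p|\leq-2\beta|p| .
\]
Lemma~\ref{lem:smooth} gives approximations $F_\delta\in\F$ with $(\G+\lambda)F_\delta\leq-\beta|p|$.

If $\lambda<\mu$, then $F_\delta$ is a tube. Therefore $\Lambda\geq\mu$. If $\lambda>\mu$, take $f=-F_\delta-\epsilon|p|$, choosing $\beta$, $\epsilon$ and $\delta$ small in this order. Then $(\G+\lambda)f>0$ for $p\neq0$, and $f\leq0$ at both ends because $F$ vanishes there. Also $f(T/2,p)>0$ for $0\neq p\in V_i$ with $\mu_i=\mu$. Therefore $\limsup\Lambda_h\leq\mu$. Altogether,
\[
\mu\leq\Lambda\leq\liminf\Lambda_h\leq\limsup\Lambda_h\leq\mu .
\]
This proves the expansion, the equality $\Lambda=\mu$ and item 2.

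Finally, let $e(t,p)=|p|$. We have $\sum_i\varphi_i\leq Ce$. Since $\mathbb P_t(\tau_*>1)\leq C\sin(\pi t/T)$, we also have $P_1e\leq C\sum_i\varphi_i$. As $P_\tau\varphi_i=\exp(-\mu_i\tau)\varphi_i$, the growth rate in item 1 is $-\mu$.
\end{proof}

\begin{theorem}\label{thm:first}
Consider a discretization \eqref{eq:Ld} and nondegenerate discrete solutions that approximate an extremal along which $\mathcal W$ is positive-definite.
\begin{enumerate}
\item If $\Lambda>0$, that is, if the extremal has a strictly convex tube, then the solutions are asynchronously stable for all sufficiently small $h$.
\item If $\Lambda<0$, there is an integer $d$, depending only on $R$ and $T$, such that they are $d$-unstable for all sufficiently small $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 follows from Lemma~\ref{lem:consistency} and Propositions~\ref{prop:limit} and~\ref{prop:discrete}. The same results give instability in item 2, but with a delay that depends on $h$. To avoid this we work on a fixed coarse grid $c_i=iT/M$.

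For the solutions of $\eta''+R\eta=\zeta\eta$, write
\[
\eta(c_i)=\mathcal Y_{i,i-1}(\zeta)\eta(c_{i-1})+\mathcal Y_{i,i+1}(\zeta)\eta(c_{i+1}).
\]
If $(\pi M/2T)^2>\max\|R\|$, these matrices are defined and holomorphic near the half-plane $\operatorname{Re}\zeta\geq0$. They tend to zero as $\zeta\to+\infty$, because $(|\eta|^2)''\geq2(\zeta-\|R\|)|\eta|^2$ for real $\zeta$. By Remark~\ref{rem:exact} and Proposition~\ref{prop:limit}, we can fix $M$ so large that also $\varrho(\mathcal Y(0))>1$. Lemma~\ref{lem:omega} then gives $\Omega$ with $\rho(\mathcal Y_\Omega(0))>1$.

By continuity, $\mathcal Y_\Omega(\zeta_0)$ has an eigenvalue $\nu_0$ of modulus one for some $\zeta_0>0$. The function $\det(\nu_0I-\mathcal Y_\Omega(\zeta))$ is not identically zero, as one sees by letting $\zeta\to+\infty$. By Hurwitz's theorem it still has a zero $\zeta_1$, with $\operatorname{Re}\zeta_1>0$, when $\nu_0$ is replaced by a nearby root of unity $\nu$. If $\nu^s=1$, replace $\Omega$ by $\Omega^s$. Then $\zeta_1$ is an isolated zero of $\det(I-\mathcal Y_\Omega(\zeta))$. Let $m$ be the length of the walks in $\Omega$. None of these choices involves $h$.

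On the fine grid take $a_i=\lfloor iN/M\rfloor$ and $z=1+\frac12\zeta h^2$. By \eqref{eq:consistency}, equation \eqref{eq:arc} becomes
\[
\frac{y_{k+1}-2y_k+y_{k-1}}{h^2}=\big(\zeta-R(t_k)+o(1)\big)y_k+o(1)\frac{y_{k+1}-y_{k-1}}{2h}.
\]
In the variables $(y_k,\Delta^+y_k)$ this is a consistent one-step method for $\eta''+R\eta=\zeta\eta$. Its fundamental matrices therefore converge, uniformly for $\zeta$ in a small disc around $\zeta_1$. Consequently, for small $h$ the problems \eqref{eq:arc} are uniquely solvable on that disc, and $Y_\Omega\to\mathcal Y_\Omega(\zeta)$ uniformly. By Hurwitz's theorem again, $\det(I-Y_\Omega)=0$ at some $\zeta$ with positive real part. There $|z|>1$, and Lemma~\ref{lem:copies} gives the claim with $d=2^{m+1}M$.
\end{proof}

\subsection{Convex tubes and conjugate points}

We now compare the thresholds of the synchronous and the asynchronous methods. Let $\kappa(t)$ be the largest eigenvalue of $R(t)$, and let $\lambda_\kappa$ be the lowest Dirichlet eigenvalue of the scalar operator $-u''-\kappa u$. Both $\Lambda$ and $\lambda_1$ are the minima of the corresponding numbers for the subspaces $V_i$, so the essential case is the irreducible one.

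\begin{theorem}\label{thm:cone}
We have $\lambda_\kappa\leq\Lambda\leq\lambda_1$. Moreover:
\begin{enumerate}
\item For irreducible $R$, the equality $\Lambda=\lambda_1$ holds if and only if there is a closed convex cone $\Z\neq\{0\}$, containing no line, such that $e^{\tau R(t)}\Z\subset\Z$ for all $\tau\geq0$ and $t\in[0,T]$.
\item For $n=1$ equality always holds. For $n=2$ it holds if and only if some fixed closed right angle contains an eigenvector of $R(t)$ with eigenvalue $\kappa(t)$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\lambda<\lambda_\kappa$, Sturm's theory gives a solution of $u''+(\kappa+\lambda)u=0$ that is positive on $[0,T]$. The tube $u(t)|p|$ shows that $\Lambda\geq\lambda$.

Assume now that $R$ is irreducible, and let $\varphi$ be its ground state. Then $P_\tau\varphi=e^{-\Lambda\tau}\varphi$, and $\varphi$ is comparable to $\sin(\pi t/T)|p|$. If $\eta(\tau,t)$ solves $\eta_\tau=\eta_{tt}+R\eta$ with Dirichlet conditions, It\^o's formula and the symmetry of $R$ give
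\begin{equation}\label{eq:FK}
P_\tau\langle\eta(0,\cdot),p\rangle=\langle\eta(\tau,\cdot),p\rangle .
\end{equation}
In particular, let $\ell(t,p)=\langle\eta_1(t),p\rangle$, with $\eta_1$ an eigenfunction for $\lambda_1$. Then $P_\tau\ell=e^{-\lambda_1\tau}\ell$. Let $c>0$ be the least constant with $\ell\leq c\varphi$. Applying $P_\tau$ gives $\ell\leq ce^{(\lambda_1-\Lambda)\tau}\varphi$, so $\Lambda\leq\lambda_1$. The inequality for reducible $R$ follows.

Suppose that $\Lambda=\lambda_1$. Lemma~\ref{lem:positive} then applies to $g=c\varphi-\ell$. Its zero set $\Z$ is not $\{0\}$, for otherwise $g$ would dominate a positive multiple of $\varphi$, against the choice of $c$. Since $g(t,\cdot)$ is convex, homogeneous and nonnegative, $\Z$ is a closed convex cone. It contains no line, because $\ell=c\varphi>0$ on $\Z\setminus\{0\}$ for $0<t<T$. Its invariance is part of Lemma~\ref{lem:positive}.

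Conversely, given $\Z$, choose $v$ with $\langle v,p\rangle\geq|p|$ on $\Z$, and take $\eta(0,t)=\sin(\pi t/T)v$. The matrix $U_\tau$ is a limit of products of matrices $e^{sR(t)}$ with $s\geq0$, so it preserves $\Z$. By \eqref{eq:FK}, for $0\neq p\in\Z$ and $0<t<T$,
\[
0<e^{-\Lambda\tau}\varphi(t,p)=P_\tau\varphi(t,p)\leq C\langle\eta(\tau,t),p\rangle=\mathcal O(e^{-\lambda_1\tau}).
\]
Thus $\Lambda\geq\lambda_1$, which proves item 1.

For $n=1$ take a half-line. For $n=2$ the stated condition says that $R_{12}(t)\geq0$ for all $t$, in some fixed orthonormal basis. If $R$ is reducible, it is diagonal in a fixed basis, so the condition and the equality both hold. Let $R$ be irreducible. If $R_{12}\geq0$, the first quadrant is an invariant cone. Conversely, an invariant cone spans an invariant subspace, so it has interior points. Take a unit vector $e_1$ on its boundary and the inner unit normal $e_2$ there. Differentiating $\langle e_2,e^{\tau R(t)}e_1\rangle\geq0$ at $\tau=0$ gives $R_{12}(t)\geq0$.
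\end{proof}

\begin{remark}
Let $T_c$ be the first conjugate time, and suppose that on $[0,T_c]$ the curvature is irreducible and has no invariant cone. Then $\Lambda<\lambda_1=0$ on that interval. The proof of Proposition~\ref{prop:limit} gives a function $f$ as in its item 2, with $\lambda<0$. The function $f(tT_c/T,p)$ has the same properties on $[0,T]$ for $T$ close to $T_c$. So for all $T$ slightly smaller than $T_c$ we have $\Lambda<0<\lambda_1$: the synchronous method converges and the asynchronous one is unstable.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Zermelo's navigation problem}

For a time-independent wind, minimum time routes are computed in \cite[Section 5.1]{FMS} as extremals of the square of a Randers metric. Affine reparametrizations of an extremal are extremals, so $\dot q$ and $t\dot q$ are both Jacobi fields. If $\eta$ and $t\eta$ solve $\eta''+R\eta=0$, then $\eta'=0$ and $R\eta=0$. Thus the curvature has a constant null vector.

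In the plane it follows that $R(t)$ is diagonal in a fixed basis, and $\Lambda=\lambda_1$ for every admissible wind. Near any route without conjugate points, and for small $h$, the barrier can therefore be removed. The same holds for geodesics on any Finsler surface. In three dimensions, the right angle test of Theorem~\ref{thm:cone} applies to the curvature on the normal plane.

\subsection{Fuel-optimal navigation in a shear current}

Consider the problem of \cite[Section 5.2]{FMS} with the current $W(x,y)=(\sigma y,0)$, $\sigma>0$:
\[
L=\tfrac12\big[(\dot x-\sigma y)^2+\dot y^2\big].
\]
With the trapezoidal rule, the discrete action is a strictly convex quadratic function. The synchronous method therefore converges from every initial guess, for all $N$ and $T$. The parallel frame rotates with angular speed $\sigma/2$, and
\[
R(t)=\frac{\sigma^2}{4}\begin{pmatrix}\cos\sigma t&\sin\sigma t\\ \sin\sigma t&-\cos\sigma t\end{pmatrix}.
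\]
By Theorem~\ref{thm:cone}, $\Lambda<\lambda_1$ exactly when $\sigma T>\pi$. Also $\lambda_\kappa=\pi^2/T^2-\sigma^2/4$, so $\Lambda>0$ for $\sigma T<2\pi$. We claim that $\Lambda<0$ for $\sigma T\geq4\pi\sqrt7$.

Rescale time so that $\sigma=2$, and put $\theta=t-\arg p$, $c=\cos2\theta$ and $s=\sin2\theta$. For $f=|p|F(t,\theta)$ we have
\[
\G f=|p|\big[(\partial_t+\partial_\theta)^2F-sF_\theta+cF\big].
\]
Take $F=(4+c)u-su'$, where $u(t)=1-\cos at$ and $a=2\pi/T$. Then $f$ vanishes at $t=0$ and $t=T$, and it is positive at $t=T/2$. Direct computation gives
\[
|p|^{-1}\G f=(1+s^2)u+s(c+a^2)u'+a^2(4-3c)(1-u).
\]
Since $(u')^2\leq2a^2u$, the absolute value of the middle term is at most $s^2u+\frac12a^2(1+a^2)^2$. Hence
\[
|p|^{-1}\G f\geq(1-7a^2)u+a^2\big(1-\tfrac12(1+a^2)^2\big)>0\qquad\text{if }a^2\leq1/7 .
\]
So $(\G+\lambda)f>0$ for some $\lambda<0$, and the claim follows from Proposition~\ref{prop:limit}.2.

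In conclusion, for small $h$ this strictly convex problem tolerates all delays if $\sigma T<2\pi$. If $\sigma T\geq34$, it is destabilized by delays bounded independently of $h$.

\section{Conclusions and future work}

For small time steps, the parallel method for higher-order Lagrangians cannot tolerate arbitrary delays, and by Remark~\ref{rem:damping} no fixed damping changes this. For first-order Lagrangians, tolerance of delays is decided by the sign of $\Lambda$, a property of the extremal alone. The borderline case $\Lambda=0$ is not decided by our expansion of $\varrho$.

These are worst-case results for the standard asynchronous model. The schedules of Lemma~\ref{lem:copies} read old values out of order, and we have not tried to make their delays small. It would be interesting to find the smallest destabilizing delay, and the corresponding thresholds for values read in order and for random delays.

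\appendix
\section{Appendix}

Here we prove the three technical lemmas used above, with the notation of Section~\ref{sec:first}.

\begin{lemma}\label{lem:positive}
Let $g\geq0$ be continuous on $[0,T]\times\R^n$ and homogeneous in $p$, with $P_\tau g=e^{-\mu\tau}g$ for all $\tau>0$. Then $\Z=\{p:g(t,p)=0\}$ does not depend on $t\in(0,T)$, and $e^{\tau R(s)}\Z\subset\Z$ for all $\tau\geq0$ and $s\in[0,T]$. If $\Z=\{0\}$, then $g\geq c\sin(\pi t/T)|p|$ for some $c>0$.
\end{lemma}

\begin{proof}
Suppose that $g(t_0,p)=0$ with $0<t_0<T$. Then $g(X_\tau,U_\tau p)=0$ for almost every path from $t_0$ that stays in $(0,T)$ up to time $\tau$. Wiener measure has full support and $U_\tau$ depends continuously on the path, so this holds for every such continuous path. For $s,t\in(0,T)$, use paths that move quickly to $s$, rest there, and finally move quickly to $t$. In the limit, $g(t,e^{\tau R(s)}p)=0$. By continuity this extends to $\tau=0$ and to $s\in[0,T]$, which proves the first two claims.

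If $\Z=\{0\}$, then $g\geq c|p|$ for $t\in[T/3,2T/3]$. Also $|U_1p|\geq c|p|$ along every path. Therefore
\[
g(t,p)\geq c'|p|\;\mathbb P_t\big(X_1\in[T/3,2T/3],\ \tau_*>1\big).
\]
This probability is at least $c''\sin(\pi t/T)$, by Hopf's lemma for the heat equation.
\end{proof}

\begin{lemma}\label{lem:ground}
Let $R$ be irreducible. There exist $\mu\in\R$ and a continuous function $\varphi$ on $[0,T]\times\R^n$, called a ground state, such that each $\varphi(t,\cdot)$ is a seminorm and:
\begin{enumerate}
\item $c\sin(\pi t/T)|p|\leq\varphi(t,p)\leq C\sin(\pi t/T)|p|$ for some $c,C>0$;
\item $|\varphi_{tt}|\leq C|p|$ and $(\G+\mu)\varphi=0$ in the sense of distributions;
\item $P_\tau\varphi=e^{-\mu\tau}\varphi$ for all $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the particular blocks $J_{k,k\pm1}=\frac12\big(I+\frac12h^2R(t_k)\big)$. Lemma~\ref{lem:T}.1, applied to $\sin(\pi t_k/T)|p|$, shows that $\varrho=1-\frac12\mu_hh^2$ with $\mu_h$ bounded. Let $\varphi^h$ be given by Lemma~\ref{lem:T}.3, with $\max_{k,|p|=1}\varphi_k^h(p)=1$. Thus
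\begin{equation}\label{eq:eigen}
\tfrac12\big(\varphi^h_{k-1}+\varphi^h_{k+1}\big)\big(p+\tfrac12h^2R(t_k)p\big)=\big(1-\tfrac12\mu_hh^2\big)\varphi_k^h(p).
\end{equation}
Each $\varphi_k^h$ is $1$-Lipschitz, so $|\Delta^-\Delta^+\varphi_k^h(p)|\leq C|p|$. As $\varphi_0^h=\varphi_N^h=0$, also $|\Delta^+\varphi_k^h(p)|\leq C|p|$. Interpolate linearly in $t$. Along a subsequence, $\mu_h\to\mu$ and $\varphi^h$ converges locally uniformly to a nonzero family of seminorms $\varphi$. It satisfies the upper bound in item 1 and the bound in item 2.

To obtain the equation, multiply \eqref{eq:eigen} by a test function, sum over $k$ and integrate over $p$. Shifting $k$ and changing the variable $p$ linearly moves all the differences onto the test function. After multiplying by $2/h$, the limit is the weak form of $(\G+\mu)\varphi=0$.

Next, iterate \eqref{eq:eigen} $m$ times, with $mh^2/2\to\tau$. This expresses $\varrho^m\varphi_k^h(p)$ as an expectation over a simple random walk with steps $\pm h$, killed at $0$ and $T$. The product of the matrices $I+\frac12h^2R$ along the walk differs by $o(1)$ from $U_\tau$ along the interpolated path. The functional $\varphi(X_\tau,U_\tau p)\mathbf 1_{\tau<\tau_*}$ is bounded and almost surely continuous in the path. Donsker's theorem therefore gives item 3.

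Finally, apply Lemma~\ref{lem:positive} to $\varphi$. Its zero set is a subspace, it is invariant under all the $R(s)$, and it is not $\R^n$. By irreducibility it is $\{0\}$, which gives the lower bound in item 1.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $F$ be continuous on $[0,T]\times\R^n$, and homogeneous and uniformly Lipschitz in $p$. Suppose that $|F_{tt}|\leq C|p|$ and $(\G+\lambda)F\leq-2\beta|p|$ in the sense of distributions, with $\beta>0$. Then for small $\delta>0$ there are $F_\delta\in\F$ with $(\G+\lambda)F_\delta\leq-\beta|p|$, which converge to $F$ uniformly on $[0,T]\times\{|p|=1\}$ as $\delta\to0$. If $F(t,\cdot)$ is a norm for $0<t<T$, then $F_\delta$ is a tube.
\end{lemma}

\begin{proof}
For $|s|<\delta T$ and a matrix $g$ with $\|g-I\|<\delta$, put $t'=\delta T+(1-2\delta)t+s\in(0,T)$ and $F^{s,g}(t,p)=F(t',gp)$. Almost everywhere,
\[
\G F^{s,g}(t,p)-(\G F)(t',gp)=\big((1-2\delta)^2-1\big)F_{tt}+\big\langle\nabla_pF,(gR(t)-R(t')g)p\big\rangle=\mathcal O(\delta)|p| .
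\]
So $(\G+\lambda)F^{s,g}\leq-\beta|p|$ for small $\delta$. Let $F_\delta$ be the average of $F^{s,g}$ with respect to a smooth, compactly supported probability density in $(s,g)$. It satisfies the same inequality and converges to $F$. An average of norms is a norm.

To see that $F_\delta$ is smooth near $p_0\neq0$, write $p=g_pp_0$ with $g_p=I+(p-p_0)p_0^\top/|p_0|^2$, and use $t'$ and $gg_p$ as the variables of integration. All the dependence on $(t,p)$ then passes to the density.
\end{proof}

\end{document}
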